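\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Recourse Cannot be Robust on a Slab:\\ A Short Proof of the Impossibility Theorem for Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who receives an unfavorable decision from a machine learning model may want an explanation that points towards a better one. Fokkema, De Heide and Van Erven showed that, for some continuous models, no such explanation can depend continuously on the input. Their proof applies a one-dimensional characterization in terms of separated sets, extends the conclusion to higher dimensions, and then transfers it to a general domain. We replace these steps by one application of the intermediate value theorem, using a model that is constant on a slab exactly as wide as the distance a user can move. The proof needs no lemmas and does not distinguish between dimensions or types of constraints. It gives the theorem in full, including small domains that the original construction does not cover. It also works for arbitrary constraint sets and arbitrary norms. As a consequence, we determine exactly which convex domains exhibit the impossibility in unconstrained classification.
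\end{abstract}

\section{Introduction}

When a machine learning model $f$ makes decisions about people, an explanation can help them by indicating what they should change. A change that is feasible for the user and leads to an acceptable decision is said to provide \emph{recourse}. We are concerned with whether such advice can be given consistently to users with similar features.

\paragraph{Attribution Methods and Robustness}
An attribution method reports a vector $\varphi_f(x)\in\R^d$ to a user with features $x\in\R^d$. A counterfactual explanation \citep{wachter} is an example, if we report the difference between the counterfactual and $x$. \citet{fhe} call a method \emph{recourse sensitive} if its output points towards recourse whenever recourse is available, and \emph{robust} if it is continuous in $x$. Their main theorem says that, under mild conditions, there is a continuous model for which the two properties exclude each other.

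\paragraph{Main Contributions}
We give a short and direct proof of that theorem. If users can move a distance of at most $\delta$, the argument is the following:
\begin{center}
\begin{minipage}{0.88\textwidth}
\centering\emph{Make the model constant on a closed slab of width $\delta$. Every user inside must be sent out through one of its two faces, and a user on one face cannot get out through the other. So the advice has to jump somewhere in between.}
\end{minipage}
\end{center}
Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:main} states the theorem and explains the idea, and the complete proof takes three paragraphs in Appendix~\ref{app:main}. Section~\ref{sec:disc} compares it to the original proof. Section~\ref{sec:norms} records two by-products: an extension to all norms, and an exact characterization which shows that the assumption on the size of the domain is sharp.

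\subsection{Related Work}

\paragraph{The Original Proof}
The framework and the theorem are due to \citet{fhe}, and are also the subject of Chapter~2 of the thesis of \citet{thesis}. Our comparisons and section references are to the arXiv version of the article, which contains the only proof of the general statement known to us. We take two ideas from it. One is to obtain a contradiction from a change of sign, which their Section~3.4 sketches for $f(x)=x^2$ on the real line with one particular utility. The other, from their Appendix~B, is to use a piecewise linear model that varies in one direction and is flat in the middle, and to examine the attribution in that direction. Our contribution is a choice of the flat part, together with a direct argument, for which the change of sign is the entire proof.

\paragraph{Other Impossibility Results}
There are short proofs that \emph{nearest} counterfactuals are not robust, which consider points near the center of a ball \citep{fhe,leofante}. These do not give the theorem, because a recourse sensitive method may point to any attainable and acceptable input, whether or not it is the nearest. \citet{bilodeau} prove limitations of a different kind, for attribution methods that are complete and linear.

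\section{Recourse Sensitivity}\label{sec:def}

All definitions in this section are those of \citet{fhe}.

\paragraph{Setting}
Fix a domain $\X\subseteq\R^d$. A model is a function $f\colon\X\to\R$, and an attribution method for it is a function $\varphi_f\colon\X\to\R^d$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm.

\paragraph{Utility and Constraints}
A move from $x$ to $y$ has utility $u_f(x,y)$, and is acceptable if this reaches a threshold $\tau$. The move is feasible if it has length at most $\delta$ and $y$ belongs to a constraint set $C(x)$. The options for recourse at $x$ are therefore
\[
T(x)=\{y\in\X \mid y\in C(x),\ \|y-x\|\le\delta,\ u_f(x,y)\ge\tau\}.
\]

\begin{defn}
The method $\varphi_f$ is \emph{recourse sensitive} if, for every $x\in\X$ with $T(x)\neq\varnothing$, there are $\alpha>0$ and $y\in T(x)$ such that $\varphi_f(x)=\alpha(y-x)$.
\end{defn}

\section{Impossibility of Recourse with Robustness}\label{sec:main}

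We state the theorem, work out a small instance, and then describe the proof. The details are in Appendix~\ref{app:main}.

\subsection{Main Impossibility Result}

\begin{restatable}{theorem}{Main}\label{thm:main}
Fix $\delta>0$, $\tau\in\R$, a domain $\X\subseteq\R^d$ and any constraint sets $C(x)$. Suppose that
\begin{enumerate}
\item[(i)] $u_f(x,y)=\widetilde u(f(x),f(y))$, where $\widetilde u(z_1,z_1)<\tau\le\widetilde u(z_1,z_2)$ for some $z_1,z_2\in\R$;
\item[(ii)] some line segment $\ell\subseteq\X$ of length greater than $\delta$ satisfies $\ell\subseteq C(x)$ for all $x\in\ell$.
\end{enumerate}
Then there is a continuous model $f\colon\X\to\R$ for which every recourse sensitive attribution method is discontinuous.
\end{restatable}

This is the main theorem of \citet[Section~3.1]{fhe} with one hypothesis removed. They require $C$ to be of one of three types: no constraint, a bound on the number of changed features, or a fixed set of permitted directions.

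\subsection{An Analytical Example}

\begin{example}\label{ex:small}
Let $\delta=1$, $\X=C(x)=[-0.1,\,1.1]$, $u_f(x,y)=f(y)$ and $\tau=0$, and take
\[
f(x)=-1+10\dist(x,[0,1]).
\]
The only acceptable inputs are the two endpoints of $\X$. Each user in $[0,1]$ can reach at least one of them, so a recourse sensitive $\varphi_f$ has no zero in $[0,1]$. The user at $0$ can reach only the left endpoint and the user at $1$ only the right one. Hence $\varphi_f(0)<0<\varphi_f(1)$, and $\varphi_f$ is discontinuous.
\end{example}

\subsection{Proof Idea for Theorem~\ref{thm:main}}

In general we cannot compute $T(x)$ as in the example. We know nothing about the utility of decisions other than $z_1$ and $z_2$, and users may be able to leave $\ell$ in many directions. But two facts about a target $y\in T(x)$ suffice. Let $p$ be the coordinate along $\ell$, and let $f=z_1$ on the slab $\{0\le p\le\delta\}$. For a user in the slab at coordinate $t$, a target must lie outside the slab and within distance $\delta$, so
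\[
p(y)\in[t-\delta,\,t+\delta]\setminus[0,\delta].
\]
This forces the same signs as in the example on the component of $\varphi_f$ along $\ell$. To ensure that targets exist, we give $f$ the value $z_2$ at a point of $\ell$ just beyond each face.

\section{Discussion}\label{sec:disc}

\paragraph{What Has Become Simpler?}
The proof of \citet[Appendix~B]{fhe} has three stages. On $\R$, it identifies intervals where moving left or right is permitted and intervals where it is forced, and then invokes the necessity part of a separate characterization theorem (their Section~6.1 and Appendix~D). The second stage repeats the argument on $\R^d$ for the admissible types of constraints. The third carries the model and the attribution to a general domain by a rigid motion.

Our proof uses neither the characterization nor its separated sets. Since the slab has width exactly $\delta$, the signs at its faces are forced immediately, and no intervals of permitted directions have to be found. Since the condition on $p(y)$ holds for every target, on or off $\ell$, all dimensions, domains and constraints are handled at once.

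\paragraph{Are All Segments Longer than $\delta$ Covered?}
They are, and here the choice of model matters. The model of \citet{fhe} equals $z_1$ on a slab of width $3\delta/2$ centered at the midpoint of $\ell$, and their last stage treats $\ell$ as containing a copy of $[-\delta,\delta]$. If $\X=\ell$ has length at most $3\delta/2$, as in Example~\ref{ex:small}, that model is constant on $\X$. Every $T(x)$ is then empty, and $\varphi_f=0$ is both continuous and recourse sensitive. Their statement is nevertheless correct for such domains, as the narrower slab shows.

\section{General Norms and Convex Domains: Exact Characterization}\label{sec:norms}

\citet[Section~7]{fhe} expect their result to extend to other distances, such as the weighted Manhattan distance. For norms, our proof confirms this with one substitution. Both results below are proved in Appendix~\ref{app:norms}.

\begin{restatable}{theorem}{Norms}\label{thm:norms}
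Theorem~\ref{thm:main} holds for any norm on $\R^d$, if that norm is used both in the definition of $T(x)$ and to measure the length of $\ell$.
\end{restatable}

For classification without constraints there is a converse.

\begin{restatable}{cor}{Convex}\label{cor:convex}
Let $\X\subseteq\R^d$ be non-empty and convex, $C(x)=\X$, $u_f(x,y)=f(y)$, $\tau\in\R$ and $\delta>0$, and fix any norm. Every continuous model admits a continuous, recourse sensitive attribution method if and only if $\diam\X\le\delta$.
\end{restatable}

Taking $\X$ to be a segment shows that length equal to $\delta$ would not suffice in condition~(ii).

\section{Conclusion}

The conflict between recourse and robustness follows from the sign of one real-valued function on an interval. The model that produces it is small: because $\dist(s,[0,\delta])=\max(-s,0)+\max(s-\delta,0)$, it is a ReLU network with two hidden units. We have not treated asymmetric costs of moving, which \citet{fhe} also propose as a direction for further work.

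\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\Main*

\begin{proof}
After shortening $\ell$, we may assume that it consists of the points $x_t=x_0+te$ for $-\varepsilon\le t\le\delta+\varepsilon$, where $\|e\|=1$ and $0<\varepsilon\le\delta/2$. Put $p(y)=\langle y-x_0,e\rangle$, so that $p(x_t)=t$, and define
\[
f(y)=z_1+\frac{z_2-z_1}{\varepsilon}\,\dist\big(p(y),[0,\delta]\big).
\]
This continuous function equals $z_1$ wherever $p(y)\in[0,\delta]$, and equals $z_2$ at both endpoints of $\ell$.

Let $\varphi_f$ be recourse sensitive and let $t\in[0,\delta]$. Then $f(x_t)=z_1$, and a nearest endpoint of $\ell$ is within distance $\delta/2+\varepsilon\le\delta$ of $x_t$, so it lies in $T(x_t)$ by (i) and (ii). Hence $\varphi_f(x_t)=\alpha(y-x_t)$ for some $\alpha>0$ and $y\in T(x_t)$, which gives
\[
h(t):=\langle\varphi_f(x_t),e\rangle=\alpha\,\big(p(y)-t\big).
\]
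We have $|p(y)-t|\le\|y-x_t\|\le\delta$, and $f(y)\ne z_1$ because $\widetilde u(z_1,z_1)<\tau$. Therefore
\[
p(y)\in[t-\delta,\,t+\delta]\setminus[0,\delta].
\]

This set never contains $t$. It equals $[-\delta,0)$ for $t=0$ and $(\delta,2\delta]$ for $t=\delta$. So $h$ has no zero on $[0,\delta]$, although $h(0)<0<h(\delta)$. By the intermediate value theorem $h$ is discontinuous, and hence so is $\varphi_f$.
\end{proof}

\section{Proofs of Section~\ref{sec:norms}}\label{app:norms}

\Norms*

\begin{proof}
Parametrize $\ell$ as in Appendix~\ref{app:main}, with $e$ a unit vector for the given norm. By the Hahn--Banach theorem \citep[Chapter~3]{rudin}, there is a linear functional $\lambda$ on $\R^d$ with $\lambda(e)=1$ and $|\lambda(v)|\le\|v\|$ for all $v$. These are the only properties of $v\mapsto\langle v,e\rangle$ used in Appendix~\ref{app:main}, so the same proof applies with $\lambda$ in its place.
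\end{proof}

\Convex*

\begin{proof}
\emph{If}: When $\diam\X\le\delta$, every $T(x)$ equals $U=\{y\in\X\mid f(y)\ge\tau\}$. If $U$ is empty, take $\varphi_f=0$. Otherwise fix $y_0\in U$ and take $\varphi_f(x)=y_0-x$. In each case $\varphi_f$ is continuous and recourse sensitive.

\emph{Only if}: When $\diam\X>\delta$, convexity provides a segment in $\X$ of length greater than $\delta$. Theorem~\ref{thm:norms}, with $z_1=\tau-1$ and $z_2=\tau$, then gives a continuous model that admits no such method.
\end{proof}

\end{document}
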